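# Low-dimensional observer design for linear systems with known and unknown interpolation points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shakib, Khalil and Postoyan showed that a stable single-input single-output linear system has an observer of dimension $\nu$ whose error is controlled by the distance of the input to the outputs of one given signal generator of dimension $\nu$. We remove the need to know the generator. Fix a rate $\alpha>0$ and a single-input plant with no eigenvalue on the line $\operatorname{Re}s=-\alpha$, whose $n_\alpha$ eigenvalues to the right of this line are observable. We construct an observer of dimension $n_\alpha+\nu+2\mu$, with linear dynamics and a nonlinear readout. It satisfies one input-to-state estimate, of rate $\alpha$, for all generators with $\nu$ prescribed and $\mu$ arbitrary eigenvalues to the right of the line. No frequency bound, separation or excitation is needed. For controllable plants, $\min\{n,n_\alpha+\nu+2\mu\}$, with $n$ the plant dimension, is the least dimension that achieves this among ordinary differential observers without feedthrough. The estimate extends to incrementally exponentially input-to-state stable nonlinear plants when the generator eigenvalues lie in a compact set.

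## I. Introduction

A Luenberger observer has as many states as the plant, which is a burden for large models. Fewer states may suffice when the input has structure, since the plant then evolves near a low-dimensional set. How many are needed depends on how much is known about the input.

Shakib, Khalil and Postoyan [1] treat inputs that are close to the output of a known signal generator $(S,L)$ of dimension $\nu$. For stable, minimal, single-input single-output plants, they use moment matching [2] to obtain a linear observer of dimension $\nu$. Their main theorem bounds its error by a decaying term plus a multiple of the distance from the input to the outputs of that generator. The eigenvalues of $S$, called interpolation points, must be chosen beforehand, and a sinusoid at another frequency leaves a persistent error. Unstable and nonlinear plants are left open in [1], and the minimality of the dimension is not studied.

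An earlier approach reduces a full-order observer [3]. Recent work connects moment matching with reservoir computing [4] and with quadratic decoders [5], in both cases for a fixed generator. In [6], a reduced model is learned from data without knowledge of the generator. Unknown frequencies can also be identified online [7]–[9]. However, frequencies become ill-determined when they merge or when amplitudes vanish, so identifying them does not by itself give a uniform bound on the state error.

Here $\nu$ interpolation points are prescribed and $\mu$ further ones are unknown. The design has three steps. First, $n_\alpha$ states driven by the output take care of the plant modes slower than the desired rate $\alpha$. Second, a linear filter computes $\nu+2\mu$ Laguerre coefficients of the past input. Third, a static map extrapolates the remaining coefficients and returns the state estimate. For single-input plants whose slow modes are observable (SA1 and SA2 below), we prove the following.

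1. The estimate of [1] holds with the distance taken to the *union* of all these input classes, with constants independent of the interpolation points. The plant may be unstable or resonant with the input. The bound on the gain decreases geometrically with each extra filter state (Theorem 5).
2. For controllable plants, each slow mode costs one state, each known point one, and each unknown point two, until the total reaches $n$. No nonlinear or time-varying ordinary differential observer without feedthrough achieves the same uniform exponential convergence with fewer states. With an affine readout, one unknown sinusoid already requires all $n$ states (Theorem 6).
3. For compact sets of generators, $\nu+2\mu$ states also suffice for incrementally exponentially input-to-state stable nonlinear plants (Theorem 7).

Several ingredients are borrowed. A stable linear filter followed by a static map is the Kazantzis–Kravaris/Luenberger structure [10], applied to one unknown oscillator in [11]. Treating slow modes separately is classical, as are Laguerre models [12]. The extrapolation is Prony's method with extraneous roots discarded, an idea found in [13]; see [14] for the accuracy of Prony's method with clustered nodes. The count $2\mu$ and the comparison with a best approximation parallel compressed sensing [15]. The use of the Borsuk–Ulam theorem follows the theory of nonlinear widths [16]. Our contributions are the uniform observer estimate, which rests on Proposition 4, and the matching lower bounds.

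Section II states the problem and Section III collects preliminaries. Section IV contains the results, Section V gives examples, and Section VI concludes. Proposition 4 is proved in the appendix.

**Notation.** The Euclidean and induced norms are $\|\cdot\|$, and $\sigma(A)$ is the spectrum of $A$. Let $\mathbb C_\alpha:=\{s:\operatorname{Re}s>-\alpha\}$. For scalar signals, $\|d\|_t:=\operatorname{ess\,sup}_{[0,t]}|d|$ and
$$
\|d\|_{\alpha,t}^2:=\int_0^t e^{-2\alpha(t-t')}d(t')^2dt',\qquad |v|_\alpha^2:=\int_{-\infty}^0e^{2\alpha t}v(t)^2dt .
$$
Note that $\|d\|_{\alpha,t}\le\|d\|_t/\sqrt{2\alpha}$. For a sequence $w=(w_k)_{k\ge0}$, we write $(Ew)_k:=w_{k+1}$ and $\|w\|_R:=\sup_kR^{-k}|w_k|$. Empty sums and maxima are zero.

## II. Problem statement

Consider
$$
\dot x=Ax+Bu,\qquad y=Cx, \tag{1}
$$
with $x(t)\in\mathbb R^n$, $y(t)\in\mathbb R^{n_y}$, and a measured, locally square integrable input $u(t)\in\mathbb R$. Fix a desired convergence rate $\alpha>0$.

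**Standing Assumption 1 (SA1).** No eigenvalue of $A$ has real part $-\alpha$, and the eigenvalues in $\mathbb C_\alpha$ are observable. Their number, with multiplicity, is denoted by $n_\alpha$. □

Every detectable plant satisfies SA1 for small $\alpha$. If $A$ is Hurwitz and $\alpha$ is small, then $n_\alpha=0$. The result to be improved is the following.

**Theorem 1 ([1, Theorem 3]).** Let (1) be minimal, with $n_y=1$ and $A$ Hurwitz. Let $(S,L)$ be observable, of dimension $\nu<n$, with simple eigenvalues on the imaginary axis, and let $A\Pi+BL=\Pi S$. Suppose that $\sigma(S)\cap\sigma(S-GL)=\emptyset$ and that $S-GL-KC\Pi$ is Hurwitz. Then there are $c_1,c_2,c_3>0$ such that the observer $\dot{\hat\xi}=(S-GL)\hat\xi+Gu+K(y-C\Pi\hat\xi)$ satisfies, for locally bounded $u$,
$$
\|x(t)-\Pi\hat\xi(t)\|\le c_1e^{-c_2t}\big(\|x(0)-\Pi\omega_0\|+\|\hat\xi(0)-\omega_0\|\big)+c_3\|u-Le^{S\cdot}\omega_0\|_t, \tag{2}
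$$
where $\omega_0$ minimizes the last term. □

We seek one observer for which the minimization in (2) also runs over the generator, and we ask for its least dimension.

## III. Preliminaries on signal generators and Laguerre filters

### A. Inputs generated by partly unknown signal generators

The known part of the generator is a pair $(S,L)$ of dimension $\nu\ge0$, and $p_S$ is the characteristic polynomial of $S$.

**Standing Assumption 2 (SA2).** The pair $(S,L)$ is observable and $\sigma(S)\subset\mathbb C_\alpha$. □

Let $\mathcal P_\mu$ be the set of real monic polynomials of degree $\mu$ with all roots in $\mathbb C_\alpha$. Let $\mathcal U(p)$ be the space of real solutions of $p(d/dt)v=0$ on $\mathbb R$. Put
$$
\mathcal U_\mu:=\bigcup_{p\in\mathcal P_\mu}\mathcal U(p_Sp),\qquad N:=\nu+2\mu .
$$
Then $\mathcal U_0=\{Le^{S\cdot}\omega_0:\omega_0\in\mathbb R^\nu\}$. The class $\mathcal U_\mu$ contains all sums of such a signal and an output of any generator of dimension at most $\mu$ with spectrum in $\mathbb C_\alpha$. Roots may be repeated, arbitrarily large, or eigenvalues of $A$. The class is invariant under time shifts, but it is not a vector space when $\mu\ge1$.

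If $F+\alpha I$ is Hurwitz, the *steady state* of $\dot z=Fz+Gv$ for such a signal $v$ is the solution
$$
z_v(t):=\int_0^\infty e^{F\tau}Gv(t-\tau)d\tau .
$$

### B. Laguerre filters and recurrences

Fix $a>0$ and consider the cascade
$$
\dot z_k=-(a+\alpha)z_k+2a\Big(u-\sum_{i<k}z_i\Big),\qquad k=0,1,\dots \tag{3}
$$
The transfer function from $u$ to $z_k$ is $(1-\lambda(s))\lambda(s)^k$, where
$$
\lambda(s):=\frac{s+\alpha-a}{s+\alpha+a}
$$
maps $\mathbb C_\alpha$ onto the open unit disc. For a monic polynomial $P$ with roots $s_i\in\mathbb C_\alpha$, let $P^\sharp$ be the monic polynomial with roots $\lambda(s_i)$.

**Lemma 2.** Let $A_\alpha:=\bar A+\alpha I$ be Hurwitz, and set
$$
\Lambda:=(A_\alpha-aI)^{-1}(A_\alpha+aI),\qquad b:=(aI-A_\alpha)^{-1}B. \tag{4}
$$
Let $v\in\mathcal U(P)$ with $P\in\mathcal P_\ell$. Let $\eta_v$ be the steady state of $\dot\eta=\bar A\eta+Bv$, and let $w_k$ be the steady-state value of $z_k$ at time $t$. Then
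$$
P^\sharp(E)w=0,\qquad \eta_v(t)=\sum_{k\ge0}\Lambda^kb\,w_k. \qquad\square
$$

*Proof.* Let $D$ be differentiation on $\mathcal U(P)$. Its characteristic polynomial is $P$, and $v(\cdot-\tau)=e^{-D\tau}v$. The steady-state response of a transfer function $H$ is therefore $H(D)v$. In particular, $w_k=[\lambda(D)^k(I-\lambda(D))v](t)$, and the first claim is the Cayley–Hamilton theorem for $\lambda(D)$.

The spectral radius of $\Lambda$ is less than one. Substituting $s+\alpha=a(1+\lambda)/(1-\lambda)$ gives
$$
(sI-\bar A)^{-1}B=(1-\lambda)(I-\lambda\Lambda)^{-1}b=\sum_{k\ge0}\Lambda^kb\,(1-\lambda)\lambda^k ,
$$
uniformly on $\mathbb C_\alpha\supset\sigma(D)$. Evaluating at $D$ proves the second claim. ∎

The next bound does not depend on distances between roots.

**Lemma 3.** Let $\psi$ be monic of degree $\ell$, with roots of modulus at most $\varrho\le2$. Let $\varepsilon\in(0,1]$ and $R=\varrho+\varepsilon$. Every complex sequence $w$ satisfies
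$$
\|w\|_R\le(4/\varepsilon)^\ell\Big(\max_{k<\ell}|w_k|+\|\psi(E)w\|_R\Big). \qquad\square
$$

*Proof.* The case $\ell=0$ is trivial. For $\ell\ge1$, take a root $\lambda$, and put $w'=(E-\lambda)w$ and $J=\max_{k<\ell}|w_k|$. From $w_k=\lambda^kw_0+\sum_{i<k}\lambda^{k-1-i}w'_i$ we get $\|w\|_R\le J+\|w'\|_R/\varepsilon$. Since $|w'_k|\le3J$ for $k<\ell-1$, induction gives $\|w'\|_R\le(4/\varepsilon)^{\ell-1}(3J+\|\psi(E)w\|_R)$. The two inequalities imply the claim. ∎

## IV. Main results

Section IV-A defines the observer and Section IV-B proves the error estimate. Section IV-C determines the minimal dimension, and Section IV-D treats nonlinear plants.

### A. Low-dimensional observer and a preliminary analysis

Let the columns of $V\in\mathbb R^{n\times n_\alpha}$ be a basis of the invariant subspace of $A$ associated with $\mathbb C_\alpha$, so that $AV=VA_1$. By SA1, $(A_1,CV)$ is observable. Choose $M$ such that $A_1-MCV+\alpha I$ is Hurwitz. Fix an integer $r\ge0$ and let $m:=N+r$. The observer is
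$$
\begin{aligned}
\dot\zeta&=(A_1-MCV)\zeta+My,\\
\dot z_k&=-(a+\alpha)z_k+2a\Big(u-\sum_{i<k}z_i\Big),\qquad 0\le k<m,\\
\hat x&=V\zeta+\Phi(z),
\end{aligned} \tag{5}
$$
with a readout $\Phi:\mathbb R^m\to\mathbb R^n$ specified below. The variable $\eta:=x-V\zeta$ satisfies
$$
\dot\eta=\bar A\eta+Bu,\qquad \bar A:=A-VMC. \tag{6}
$$
The range of $V$ is invariant under $\bar A$, which acts on it as $A_1-MCV$ and on the quotient as $A$ does. Hence $A_\alpha=\bar A+\alpha I$ is Hurwitz.

Define $\Lambda$ and $b$ by (4). Choose $\beta\ge1$ and $\rho\in[1/2,1)$ with $\|\Lambda^k\|\le\beta\rho^k$ for all $k$, and put
$$
\varepsilon:=\tfrac14(\rho^{-1}-1),\qquad R_i:=1+i\varepsilon\quad(i=1,2,3),\qquad \kappa:=12/\varepsilon .
$$
Thus $1<R_1<R_2<R_3<1/\rho\le2$.

By Lemma 2, the steady state depends on infinitely many coefficients, of which the observer holds $m$. We extend any $z\in\mathbb R^m$ to a sequence $\hat z$ as follows.

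1. Select, by any rule, a nonzero real polynomial $\varphi$ of degree at most $\mu$ such that
$$
\big(\varphi(E)p_S^\sharp(E)z\big)_k=0,\qquad r\le k<r+\mu. \tag{7}
$$
These are $\mu$ homogeneous equations in $\mu+1$ unknowns, and they involve only $z_r,\dots,z_{m-1}$.
2. Let $\varphi_{\rm in}$ be the monic factor of $\varphi$ that collects its roots of modulus less than $R_2$. Put $\psi:=p_S^\sharp\varphi_{\rm in}$ and $\ell:=\deg\psi$.
3. Set $\hat z_k=z_k$ for $k<m$, and continue by the recurrence $(\psi(E)\hat z)_k=0$ for $k\ge m-\ell$.

The *explicit readout* is
$$
\Phi(z):=\sum_{k\ge0}\Lambda^kb\,\hat z_k=\psi^*(\Lambda)^{-1}Q(\Lambda)b. \tag{8}
$$
Here $\psi^*(X):=X^\ell\psi(1/X)$, and $Q$ consists of the terms of degree less than $m$ in $\psi^*(X)\sum_{k<m}z_kX^k$. Since $\rho R_2<1$, the series converges and $\psi^*(\Lambda)$ is invertible. The second equality is step 3 written for generating functions.

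The roots of $\varphi$ may be far from the true ones. The next proposition, proved in the appendix, shows that the extrapolation is accurate regardless.

**Proposition 4.** Let $p\in\mathcal P_\mu$ and $(p_Sp)^\sharp(E)w=0$. If $z\in\mathbb R^m$ satisfies $|z_k-w_k|\le\delta$ for $k<m$, then
$$
|\hat z_k-w_k|\le2\kappa^{\nu+3\mu}R_3^{\,k-r}\delta\qquad\text{for all }k\ge r. \qquad\square
$$

No smallness of $\delta$ is assumed.

### B. Estimation error convergence guarantees

Let $\gamma_B:=(\int_0^\infty\|e^{A_\alpha\tau}B\|^2d\tau)^{1/2}$ and $c_0:=\beta(\gamma_B+4\sqrt{2a}\,\|b\|/\varepsilon)$. The numbers $c_0$, $\kappa$ and $\rho$ do not depend on $S$, $L$, $\nu$, $\mu$ or $r$. From now on, $z_v$ is the steady state of the $m$ filter states.

**Theorem 5.** Suppose that SA1 and SA2 hold, and let $\mu,r\ge0$. Consider the observer (5), (8), of dimension $n_\alpha+\nu+2\mu+r$. For every input $u$, all initial conditions, every $t\ge0$ and every $v\in\mathcal U_\mu$,
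$$
\|x(t)-\hat x(t)\|\le c_1e^{-\alpha t}\big(\|\eta(0)-\eta_v(0)\|+\|z(0)-z_v(0)\|\big)+c_3\|u-v\|_{\alpha,t}, \tag{9}
$$
where
$$
c_3=c_0\kappa^{\nu+3\mu}\rho^r,\qquad c_1=\Big(1+\frac{\beta\|b\|}{1-\rho}\Big)\sup_{\tau\ge0}\|e^{A_\alpha\tau}\|+\frac{c_3}{\sqrt{2a}} .
$$
There is also a globally Lipschitz readout $\Phi$ for which (9) holds with the same constants. □

*Proof.* Write $\Phi(z)=\sum_{k<m}\Lambda^kbz_k+\Psi(z)$ and $\chi:=\eta-\sum_{k<m}\Lambda^kbz_k$. Define $\chi_v$ from $(\eta_v,z_v)$ in the same way. Then
$$
x-\hat x=(\chi-\chi_v)+(\chi_v-\Psi(z)). \tag{10}
$$

*Step 1: the filter.* Put $d=u-v$, $e=z-z_v$ and $d_m=d-\sum_{k<m}e_k$. Since $(\sum_ke_k)^2=\|e\|^2+2\sum_{i<k}e_ie_k$, equation (3) gives
$$
\tfrac{d}{dt}\|e\|^2=-2\alpha\|e\|^2+2a(d^2-d_m^2).
$$
Integration yields $\|e(t)\|^2+2a\|d_m\|_{\alpha,t}^2=e^{-2\alpha t}\|e(0)\|^2+2a\|d\|_{\alpha,t}^2$. Hence
$$
\max\big\{\|e(t)\|,\sqrt{2a}\,\|d_m\|_{\alpha,t}\big\}\le e^{-\alpha t}\|e(0)\|+\sqrt{2a}\,\|d\|_{\alpha,t}. \tag{11}
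$$

*Step 2: the first term of (10).* Let $\chi_k=\eta-\sum_{i<k}\Lambda^ibz_i$ and $u_k=u-\sum_{i<k}z_i$. We claim that $\dot\chi_k=\bar A\chi_k+\Lambda^kBu_k$. For $k=0$ this is (6). By (4), $(A_\alpha+aI)b=-\Lambda B$ and $B-2ab=\Lambda B$. The claim for $k$ therefore gives
$$
\dot\chi_{k+1}=\bar A\chi_{k+1}+\Lambda^k\big[(A_\alpha+aI)bz_k+(B-2ab)u_k\big]=\bar A\chi_{k+1}+\Lambda^{k+1}Bu_{k+1}.
$$
Apply the case $k=m$ to both $\chi$ and $\chi_v$. As $\Lambda$ commutes with $\bar A$, the Cauchy–Schwarz inequality gives
$$
\|\chi(t)-\chi_v(t)\|\le e^{-\alpha t}\|e^{A_\alpha t}\|\,\|\chi(0)-\chi_v(0)\|+\beta\rho^m\gamma_B\|d_m\|_{\alpha,t}. \tag{12}
$$
Moreover, $\|\chi(0)-\chi_v(0)\|\le\|\eta(0)-\eta_v(0)\|+\beta\|b\|\|e(0)\|/(1-\rho)$.

*Step 3: the second term of (10).* By Lemma 2, $\chi_v(t)=\sum_{k\ge m}\Lambda^kbw_k$, where $w$ starts with $z_v(t)$ and satisfies the recurrence in Proposition 4. Also,
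$$
\sum_{k\ge r}\|\Lambda^kb\|R_3^{k-r}\le\frac{\beta\|b\|\rho^r}{1-\rho R_3}\le\frac{2\beta\|b\|\rho^r}{\varepsilon}, \tag{13}
$$
because $1-\rho R_3=\rho\varepsilon$. Proposition 4 thus gives, for every $z\in\mathbb R^m$,
$$
\|\Psi(z)-\chi_v(t)\|\le\Gamma\|z-z_v(t)\|,\qquad \Gamma:=\frac{4\beta\|b\|}{\varepsilon}\kappa^{\nu+3\mu}\rho^r. \tag{14}
$$
Since $\beta\rho^m\gamma_B+\sqrt{2a}\,\Gamma\le c_3$, relations (10)–(12) and (14) prove (9).

*Step 4: a Lipschitz readout.* If $v\in\mathcal U(p_Sp)$ and $v'\in\mathcal U(p_Sp')$, then $v-v'\in\mathcal U(p_Spp')$, and $p_Spp'$ has degree $N$. Let $w,w'$ be the coefficient sequences of $v,v'$ at time $0$. Lemmas 2 and 3, the latter with $\varrho=1$, give
$$
|w_k-w_k'|\le(4/\varepsilon)^NR_1^{k-r}\|z_v(0)-z_{v'}(0)\|,\qquad k\ge r .
$$
By (13), the assignment $z_v(0)\mapsto\chi_v(0)$, $v\in\mathcal U_\mu$, is well defined and $\Gamma$-Lipschitz.

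Kirszbraun's theorem [17] states that a Lipschitz map from a subset of $\mathbb R^m$ to $\mathbb R^n$ extends to $\mathbb R^m$ with the same constant. Take such an extension as $\Psi$. By shift invariance of $\mathcal U_\mu$, it satisfies (14), which is the only property of $\Psi$ used above. ∎

The observer does not depend on $v$. The signal $v$, including its $\mu$ free interpolation points, can therefore be chosen anew for each $t$. In particular, every $u\in\mathcal U_\mu$ gives convergence at rate $\alpha$.

**Remark 1.** Under the plant and generator hypotheses of Theorem 1, take $\alpha$ small and $\mu=r=0$. Then (8) is linear, the dimension is $\nu$, $\eta=x$ and $\eta_v(0)=\Pi\omega_0$. Thus (9) gives an estimate of the form (2), with a weighted mean-square mismatch and constants independent of $(S,L)$. It does so for the particular observer (5), whereas Theorem 1 covers every admissible pair $(G,K)$. □

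**Remark 2.** Output noise $d_y$ adds $-VMd_y$ to $\dot\chi$ and does not affect $z$. It therefore adds to (9) a multiple of the weighted $L^2$ norm of $d_y$. For several inputs, use one filter per channel and add the readouts. By linearity of (6), the same proof gives (9) with one mismatch term per channel. □

### C. Minimal dimension of the observer

We compare (5) with all observers of the form
$$
\dot\xi=f(t,\xi,u,y),\qquad \xi(0)=0\in\mathbb R^q,\qquad \hat x=h(t,\xi), \tag{15}
$$
where $f$ is continuous and locally Lipschitz in $\xi$, and $h$ is arbitrary.

**Definition 1.** Observer (15) is *exact on* $\mathcal P\subset\mathcal P_\mu$ if, for each compact $\mathcal K\subset\mathcal P$, there is $c>0$ with the following property. For all $x(0)$, all $p\in\mathcal K$ and all inputs $v\in\mathcal U(p_Sp)$, the solution exists for $t\ge0$ and
$$
\|x(t)-\hat x(t)\|\le ce^{-\alpha t}(\|x(0)\|+|v|_\alpha). \tag{16}
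$$
□

This asks for less than (9), since $\|\eta_v(0)\|$ and $\|z_v(0)\|$ are bounded by fixed multiples of $|v|_\alpha$ by the Cauchy–Schwarz inequality. Let $\mathcal P_\mu^0\subset\mathcal P_\mu$ consist of the polynomials with simple roots on the imaginary axis.

**Theorem 6.** Suppose that SA1 and SA2 hold and that $(A,B)$ is controllable. Let
$$
q^*:=\min\{n,\;n_\alpha+\nu+2\mu\}.
$$

(i) The least dimension of an observer (15) that is exact on $\mathcal P_\mu$ is $q^*$.

(ii) Let $\mu$ be even. Among observers with $f$ of class $C^1$ and $h(t,\cdot)$ locally Lipschitz, the least dimension for exactness on $\mathcal P^0_\mu$ is also $q^*$.

(iii) Let $\mu\ge2$ be even. Among observers with $h(t,\cdot)$ affine, the least dimension for exactness on $\mathcal P_\mu^0$ is $n$. □

*Proof.* The upper bounds follow from Theorem 5, with $r=0$ and the Lipschitz readout, and from the full-order Luenberger observer with gain $VM$.

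For the lower bounds, choose coordinates in which $A=\operatorname{blockdiag}(A_1,A_2)$ and $B=(B_1,B_2)$. Then $A_2+\alpha I$ is Hurwitz and $(A_2,B_2)$ is controllable, of dimension $n_2=n-n_\alpha$.

For $P\in\mathcal P_\ell$, the relation
$$
\int_0^\infty e^{s\tau}v(-\tau)d\tau=\frac{g(s)}{P(s)},\qquad \operatorname{Re}s\le-\alpha,
$$
is a linear bijection between the signals $v\in\mathcal U(P)$ and the real polynomials $g$ of degree less than $\ell$. Expansion at infinity shows that the initial data of $v$ depend continuously on $(g,P)$.

Given $\vartheta=(x_1,v)$ with $x_1\in\mathbb R^{n_\alpha}$, let $x^\vartheta$ be the solution of (1) on $\mathbb R$, with input $v$, whose first block equals $x_1$ at time $0$ and whose second block is in steady state. Then
$$
X(\vartheta):=x^\vartheta(0)=\big(x_1,\;P(A_2)^{-1}g(A_2)B_2\big).
$$
By controllability, the map $g\mapsto g(A_2)B_2$ has rank $\min\{\ell,n_2\}$ on polynomials of degree less than $\ell$.

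For $T>0$, run the observer on $[0,T]$ along the trajectory $x^\vartheta(\cdot-T)$ with input $v(\cdot-T)$. Call its final state $\Xi_T(\vartheta)$. Let $(x_1,g,p)$, with $P=p_Sp$, range over a compact set on which the observer is exact. All roots of $P$ and all eigenvalues of $A_1$ then lie in a compact subset of $\mathbb C_\alpha$. So there are $\alpha'<\alpha$ and $c'$ such that, throughout this set,
$$
|v(-\tau)|+\|x^\vartheta(-\tau)\|\le c'e^{\alpha'\tau},\qquad\tau\ge0 .
$$
Hence (16) provides numbers $o_T=O(e^{-(\alpha-\alpha')T})$, independent of $\vartheta$ in the set and of $\delta>0$, with
$$
\|\delta X(\vartheta)-h(T,\Xi_T(\delta\vartheta))\|\le\delta\,o_T. \tag{17}
$$

(i) The differential of $(g,p)\mapsto g/(p_Sp)$ is
$$
(\tilde g,\tilde p)\mapsto\frac{\tilde gp-g\tilde p}{p_Sp^2},\qquad \deg\tilde g<\nu+\mu,\quad\deg\tilde p<\mu .
$$
Take a point where $g$ and $p$ are coprime. If the numerator vanishes, then $p$ divides $\tilde p$, so $\tilde p=\tilde g=0$. By a dimension count, the numerator ranges over all polynomials of degree less than $N$. Thus $(x_1,g,p)\mapsto X$ has rank $n_\alpha+\min\{N,n_2\}=q^*$ at this point.

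Consequently, $X$ is injective on a small closed ball in a suitable $q^*$-dimensional affine slice of the parameter space. By compactness, its values at antipodal points of the boundary sphere are at least some $\Delta>0$ apart.

The Borsuk–Ulam theorem [18] states that a continuous map from $\mathbb S^{q^*-1}$ to $\mathbb R^q$, with $q<q^*$, takes equal values at some antipodal pair. The map $\Xi_T$ is continuous by continuous dependence of solutions. If $q<q^*$, then (17) with $\delta=1$ gives $\Delta\le2o_T$ for every $T$, which is impossible.

(ii) Choose $p,p'\in\mathcal P^0_\mu$ with $p'$ coprime to $p_Sp$. Then
$$
W:=\mathbb R^{n_\alpha}\times\mathcal U(p_Spp')=W_1\oplus W_2,
$$
where $W_1=\mathbb R^{n_\alpha}\times\mathcal U(p_Sp)$ and $W_2=\{0\}\times\mathcal U(p')$. The map $X$ is linear on $W$, of rank $q^*$. Fix a norm on $W$ and a subspace $W_0$ of dimension $q^*$ on which $\|X(\vartheta)\|\ge\Delta\|\vartheta\|$ for some $\Delta>0$.

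The observer solution for $\vartheta=0$ exists on $[0,T]$ and $f$ is $C^1$. So $\Xi_T$ is defined and differentiable near $0\in W$. If $q<q^*$, its derivative at $0$ annihilates a unit vector $\vartheta\in W_0$. Write $\vartheta=\vartheta_1-\vartheta_2$ with $\vartheta_i\in W_i$. These vectors are bounded independently of $T$, so (17) applies to both.

For fixed $T$, we have $\Xi_T(\delta\vartheta_1)-\Xi_T(\delta\vartheta_2)=o(\delta)$ as $\delta\to0$. Since $h(T,\cdot)$ is locally Lipschitz,
$$
\delta\Delta\le\delta\|X(\vartheta_1)-X(\vartheta_2)\|\le2\delta\,o_T+o(\delta).
$$
Dividing by $\delta$, then letting $\delta\to0$ and afterwards $T\to\infty$, gives a contradiction.

(iii) By controllability, the real and imaginary parts of $(j\omega I-A_2)^{-1}B_2$, $\omega>0$, span $\mathbb R^{n_2}$. Hence there are $n+1$ parameters $\vartheta$, each with $v$ zero or a sinusoid, whose images under $X$ are affinely independent. By (17), these images lie within $o_T$ of the range of $h(T,\cdot)$, an affine subspace of dimension at most $q$. Affine independence survives small perturbations, so $q\ge n$. ∎

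**Remark 3.** If $h$ may also depend on $(u(t),y(t))$, append these values to $\Xi_T$. The proof of (i) then gives $q\ge q^*-1-n_y$. □

### D. Nonlinear plants

Consider $\dot x=F(x,u)$, with $F$ locally Lipschitz, $F(0,0)=0$, and locally bounded scalar inputs. Assume that solutions exist for all $t\ge0$ and that, for some $c>0$, any two of them satisfy
$$
\|x(t)-x'(t)\|\le c\big(e^{-\alpha t}\|x(0)-x'(0)\|+\|u-u'\|_{\alpha,t}\big). \tag{18}
$$
This holds, for example, if $F$ is globally Lipschitz in $u$ and contracts a constant quadratic metric at a rate greater than $\alpha$.

**Theorem 7.** Suppose that SA2 and (18) hold, and let $\mathcal K\subset\mathcal P_\mu$ be compact. There is a globally Lipschitz map $\Phi$ such that the first $N=\nu+2\mu$ equations of (3), with $\hat x=\Phi(z)$, satisfy (9) for all $v\in\mathcal U(p_Sp)$, $p\in\mathcal K$. Here $c_1,c_3$ are constants that may depend on $\mathcal K$ and $S$, $\eta=x$, and $\eta_v$ is the steady state $x_v$ constructed in the proof. □

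*Proof.* Let $x^T$ be the solution with input $v$ and $x^T(-T)=0$. For $T'>T$, comparison with the zero solution gives $\|x^{T'}(-T)\|\le c|v(\cdot-T)|_\alpha=o(e^{\alpha T})$. A second use of (18) shows that $x^T$ converges locally uniformly, as $T\to\infty$, to a solution $x_v$. The construction commutes with time shifts, and
$$
\|x_v(0)-x_{v'}(0)\|\le c|v-v'|_\alpha .
$$

Let $w,w'$ be the coefficient sequences of two admissible signals $v,v'$ at time $0$. The impulse responses of (3), multiplied by $e^{\alpha\tau}/\sqrt{2a}$, form the orthonormal Laguerre basis of $L^2(0,\infty)$ [12]. Therefore $2a|v-v'|_\alpha^2=\sum_k|w_k-w_k'|^2$.

By compactness, the roots of $(p_Spp')^\sharp$, for $p,p'\in\mathcal K$, have modulus at most some $\varrho<1$. Lemmas 2 and 3, with $\varepsilon=(1-\varrho)/2$, give
$$
|w_k-w_k'|\le\Big(\frac8{1-\varrho}\Big)^N\Big(\frac{1+\varrho}2\Big)^k\|z_v(0)-z_{v'}(0)\|.
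$$
Thus $z_v(0)\mapsto x_v(0)$ is well defined and Lipschitz. Let $\Phi$ be a Kirszbraun extension, with constant $\Gamma'$. Then
$$
\|x(t)-\Phi(z(t))\|\le\|x(t)-x_v(t)\|+\Gamma'\|z(t)-z_v(t)\|,
$$
and (18) and (11) conclude the proof. ∎

## V. Examples

*One unknown point.* Let $\nu=r=0$ and $\mu=1$. For $z\ne0$, equation (7) gives $\varphi(X)=z_0X-z_1$, and
$$
\Phi(z)=\begin{cases}z_0\big(I-\tfrac{z_1}{z_0}\Lambda\big)^{-1}b,&|z_1|<R_2|z_0|,\\[2pt] z_0b+z_1\Lambda b,&\text{otherwise.}\end{cases}
$$
This shows why step 2 is needed. Without it, an input mismatch could bring $z_1/z_0$ to the reciprocal of a real eigenvalue of $\Lambda$, where the first expression is singular.

*A frequency sweep.* Let $u(t)=\sin(\gamma t^2/2)$ with $\gamma>0$. For any fixed generator as in Theorem 1, the mismatch in (2) tends to $1$. Indeed, the minimizing signals are bounded in a fixed finite-dimensional space of trigonometric sums. Their derivatives are therefore uniformly bounded, whereas $u$ passes from $-1$ to $1$ ever faster.

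Now take $\nu=r=0$ and $\mu=2$, so that there are four filter states. At time $t$, use $v(t')=\sin(\gamma t^2/2+\gamma t(t'-t))$ in (9). Then $|u(t')-v(t')|\le\gamma(t-t')^2/2$ and $|v|_\alpha\le1/\sqrt{2\alpha}$. It follows that
$$
\limsup_{t\to\infty}\|x(t)-\hat x(t)\|\le\frac{\sqrt3}{4}\,c_3\,\gamma\,\alpha^{-5/2}.
$$
The bound is proportional to the sweep rate, although the frequency grows without limit.

*The clamped beam.* For the model with $n=348$ studied in [1], the five-state observer given there is exact for a constant plus sinusoids at the frequencies $0.104$ and $0.569$. With small $\alpha$, $S=0$, $\nu=1$ and $\mu=4$, Theorem 5 gives a nine-state observer. It is exact for a constant plus any two sinusoids, and also for ramps. By Theorem 6(iii), an observer (15) with an affine readout needs all $348$ states for this. These statements follow from the theorems; no simulation is reported.

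## VI. Conclusions

The interpolation points of a low-dimensional observer need not be known in advance. For controllable single-input plants under SA1 and SA2, the least dimension in the sense of Definition 1 is $\min\{n,n_\alpha+\nu+2\mu\}$. It is attained with an input-to-state estimate that is uniform over the generators.

Some questions remain. The bound on $c_3$ is exponential in $\nu$ and $\mu$ and is not claimed to be optimal. The explicit readout may be discontinuous and requires linear solves of size $n$ whenever an estimate is requested, while the Lipschitz readout comes from an extension theorem. Finally, for purely sinusoidal inputs, minimality is proved only under the regularity in Theorem 6(ii).

## Appendix: Proof of Proposition 4

The construction for $k\ge r$ does not use $z_0,\dots,z_{r-1}$. After shifting indices, we may assume $r=0$ and $m=N$. Rescale $\varphi$ so that
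$$
\varphi=\varphi_{\rm in}\varphi_{\rm out},\qquad \varphi_{\rm out}(X)=\prod_i(1-X/\lambda_i),\qquad|\lambda_i|\ge R_2 .
$$
Both $\psi$ and $p_S^\sharp\varphi$ are products of at most $\nu+\mu$ linear factors, each with coefficients whose moduli sum to at most $3$. For both polynomials, the moduli of the coefficients therefore sum to at most $3^{\nu+\mu}$. Define
$$
w':=\psi(E)w,\qquad w'':=\varphi_{\rm out}(E)w'=\varphi(E)p_S^\sharp(E)w .
$$
Both sequences are annihilated by $p^\sharp(E)$. In particular, $\|w'\|_{R_1}<\infty$ by Lemma 3.

*Step 1: the fitted polynomial nearly annihilates $w$.* For $k<\mu$, equation (7) gives $w''_k=(\varphi(E)p_S^\sharp(E)(w-z))_k$, which involves only indices below $N$. Hence $|w''_k|\le3^{\nu+\mu}\delta$ for $k<\mu$. Lemma 3, applied to $p^\sharp$ with $\varrho=1$, yields
$$
\|w''\|_{R_1}\le(4/\varepsilon)^\mu3^{\nu+\mu}\delta .
$$

*Step 2: this remains true without the outer roots.* Every sequence $g$ with $\|g\|_{R_1}<\infty$ satisfies $\|Eg\|_{R_1}\le R_1\|g\|_{R_1}$, and so
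$$
\|(1-E/\lambda_i)g\|_{R_1}\ge(1-R_1/R_2)\|g\|_{R_1}\ge\tfrac\varepsilon2\|g\|_{R_1}.
$$
Using this for each of the at most $\mu$ factors of $\varphi_{\rm out}$, we obtain
$$
\|w'\|_{R_1}\le H:=(8/\varepsilon^2)^\mu3^{\nu+\mu}\delta .
$$

*Step 3: the extrapolation error.* Let $e=\hat z-w$. For $k<N-\ell$, the term $(\psi(E)e)_k$ involves only indices below $N$, so its modulus is at most $3^{\nu+\mu}\delta\le H$. For $k\ge N-\ell$, it equals $-w'_k$. Thus $\|\psi(E)e\|_{R_3}\le H$. Also, $|e_k|\le\delta\le H$ for $k<\ell$.

The roots of $\psi$ have modulus less than $R_2$, and $\ell\le\nu+\mu$. Lemma 3 with $\varrho=R_2$ gives
$$
\|e\|_{R_3}\le2(4/\varepsilon)^{\nu+\mu}H=2\kappa^{\nu+\mu}(8/\varepsilon^2)^\mu\delta\le2\kappa^{\nu+3\mu}\delta. \qquad\blacksquare
$$

## References

[1] M. F. Shakib, M. Khalil, and R. Postoyan, "Low-dimensional observer design for stable linear systems by model reduction," arXiv:2508.00609, 2025.

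[2] A. Astolfi, "Model reduction by moment matching for linear and nonlinear systems," *IEEE Trans. Automat. Control*, vol. 55, 2010.

[3] T. Sadamoto, T. Ishizaki, and J. Imura, "Low-dimensional functional observer design for linear systems via observer reduction approach," *IEEE Conf. Decision and Control*, 2013.

[4] D. Saqib and A. Padoan, "The internal model principle in reservoir computing," arXiv:2610.08987, 2026.

[5] R. Padhi and S. Gugercin, "Beyond linear subspaces: Nonlinear moment matching meets quadratic manifolds," arXiv:2608.19486, 2026.

[6] D. Bhattacharjee, A. Moreschini, and A. Astolfi, "Signal generator agnostic moment matching," *IEEE Trans. Automat. Control*, 2025.

[7] G. Obregón-Pulido, B. Castillo-Toledo, and A. Loukianov, "A globally convergent estimator for n-frequencies," *IEEE Trans. Automat. Control*, vol. 47, 2002.

[8] B. Chen, G. Pin, W. M. Ng, S. Y. R. Hui, and T. Parisini, "An adaptive observer-based robust estimator of multi-sinusoidal signals," *IEEE Trans. Automat. Control*, vol. 63, 2018.

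[9] I. A. Azzollini, M. Bin, P. Bernard, and L. Marconi, "Robust frequency estimation of multi-harmonic signals," hal-03500680, 2021.

[10] V. Andrieu and L. Praly, "On the existence of a Kazantzis–Kravaris/Luenberger observer," *SIAM J. Control Optim.*, vol. 45, 2006.

[11] L. Praly, L. Marconi, and A. Isidori, "A new observer for an unknown harmonic oscillator," *Int. Symp. Mathematical Theory of Networks and Systems*, 2006.

[12] B. Wahlberg, "System identification using Laguerre models," *IEEE Trans. Automat. Control*, vol. 36, 1991.

[13] R. Kumaresan and D. W. Tufts, "Estimating the parameters of exponentially damped sinusoids and pole-zero modeling in noise," *IEEE Trans. Acoust. Speech Signal Process.*, vol. 30, 1982.

[14] R. Katz, N. Diab, and D. Batenkov, "On the accuracy of Prony's method for recovery of exponential sums with closely spaced exponents," arXiv:2302.05883, 2023.

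[15] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best k-term approximation," *J. Amer. Math. Soc.*, vol. 22, 2009.

[16] R. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

[17] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fund. Math.*, vol. 22, 1934.

[18] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.
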